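# A Bellman Principle for the Capacity Region of Noisy Write-Once Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy memory stores several messages in turn, and each must be decodable from the current cell contents alone. Heegard gave an achievable rate region based on successive binning in 1985, and Wang and Kim showed that it attains the sum capacity. We ask whether it is the whole capacity region. We treat rewriting as a cumulative empowerment problem whose inverse dynamics model cannot see the previous state, and we turn its Bellman recursion into a converse. For the binary write-once memory whose cells flip at random, we determine the two-write capacity region at every noise level. For any number of writes, we determine the region when the noise is strong enough or weak enough. Binning is optimal in all these cases. For general memories the answer is negative: binning always attains a weighted sum capacity if and only if the weights never increase with time.

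## 1 Introduction

In a write-once memory [2], a cell can be programmed from 0 to 1 but cannot be reset. Coding nevertheless allows several messages to be stored one after another. Without noise, the achievable rates are known exactly [3, 4, 5].

For noisy cells, Heegard [4] gave an inner bound and proved it tight in several instances. Wang and Kim [6] found the largest sum of the rates and gave outer bounds on the region. The sum does not determine, for example, the best rate when all messages have the same size, which is the original problem of [2]. Codes have been constructed for cells that flip at random [7, 8]. To our knowledge, the capacity region of this model was not known at any nontrivial noise level, even for two writes.

We approach the problem through an idea of Leibfried, Pascual-Díaz and Grau-Moya [1]. They make the inverse dynamics model a second optimization variable, so that a cumulative mutual information obeys a Bellman principle. Our results are:

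- the two-write capacity region of the binary noisy write-once memory for every flip probability,
- its capacity region for any number of writes under sufficiently strong or sufficiently weak noise,
- a characterization of the weight vectors for which binning is optimal in every memory.

Three or more writes at intermediate noise levels remain open.

## 2 Background

Logarithms are natural and $\bar x=1-x$. We write $h$ and $d(\cdot\|\cdot)$ for binary entropy and divergence, and $\operatorname{logit}x=\log(x/\bar x)$.

### 2.1 Multiple-Write Noisy Memories

A memory consists of finite state and action sets, a kernel $\mathcal P(s'|s,a)$ and a fixed initial state. It has $n$ cells and receives independent uniform messages $M_1,\dots,M_T$, where $M_t$ takes $e^{nR_t}$ values. At write $t$, the encoder maps $(M_t,S_{t-1}^n)$ to actions $A_t^n$. The cells then move independently according to $\mathcal P$, and a decoder estimates $M_t$ from $S_t^n$. The capacity region $\mathcal C_T$ is the closure of the set of rate tuples achievable with vanishing error probability.

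The *binary noisy write-once memory* has $S_0=0$ and
$$S_t=(S_{t-1}\vee A_t)\oplus N_t,\qquad N_t\sim\mathrm{Bernoulli}(\alpha),\quad 0<\alpha<\tfrac12 .$$
A flip changes the cell itself and therefore affects later writes. This is the symmetric case of Example 8 in [8]. We put $\delta=1-2\alpha$ and $L=\log(\bar\alpha/\alpha)$.

Policies $\pi_t(u,a|s)$ with finite auxiliary alphabets generate a one-cell process. Let $\mathcal H_T$ be the closed convex hull of the tuples that satisfy, for some such policies,
$$0\le R_t\le I(U_t;S_t)-I(U_t;S_{t-1}),\qquad t=1,\dots,T. \tag{1}$$

**Proposition 1** (Successive Binning [4, 6]). *For every memory, $\mathcal H_T\subseteq\mathcal C_T$, and the two regions have the same maximal sum rate.*

The inclusion follows by using a Gelfand–Pinsker code [9] at every write.

### 2.2 Empowerment

One-step empowerment is the largest mutual information between an action and the next state. Since
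$$I(A;S'|s)=\max_q\mathbb E\left[\log\frac{q(A|S',s)}{\pi(A|s)}\right],$$
its cumulative version is a joint maximization over a policy $\pi$ and an inverse model $q$. For fixed $q$ this is a dynamic program. For fixed $\pi$ the best $q$ is the posterior. Combining the two gives the Bellman principle of [1], whose optimal pairs are fixed points of a Blahut–Arimoto iteration [10].

## 3 Motivation: Rewriting as Empowerment Without the Previous State

The rate in (1) equals $\max_q\mathbb E\log[q(U_t|S_t)/\pi_t(U_t|S_{t-1})]$, a form used for a single write in [11]. It is empowerment with an inverse model that is denied the previous state. For weights $\lambda_t$ and fixed inverse models, the best weighted rate obeys
$$v_{t-1}(s)=\lambda_t\log\sum_u\exp\max_a\mathbb E_{\mathcal P(s'|s,a)}\left[\log q_t(u|s')+\frac{v_t(s')}{\lambda_t}\right]. \tag{2}$$

This recursion is not yet a converse. An encoder may give up rate to leave the cells *dependent*, which helps the next decoder infer their previous contents. We therefore add a term to the value function that prices dependence. The price must be at most the cost of creating dependence and at least its benefit to the next write. The main task is to show that such prices exist.

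## 4 The Capacity Region of the Binary Noisy Write-Once Memory

We begin with the result. For $b\in(0,1)$ define
$$z=\alpha+\delta b,\quad b_1=b\,e^{d(\bar\alpha\|z)},\quad \ell=\operatorname{logit}b_1,\quad g=\operatorname{logit}z+\frac{\ell-\operatorname{logit}b}{\delta}. \tag{3}$$
For $\omega\in[0,1]$ define
$$\begin{aligned}
p&=\omega b_1+\bar\omega b,\qquad p'=\omega\bar\alpha+\bar\omega z,\\
G(p,p')&=\omega[h(b_1)-h(\alpha)]+\bar\omega[h(b)-h(z)],\\
F(p,p')&=h(p')-h(p)+G(p,p'),\\
c&=\ell-\operatorname{logit}p,\qquad c'=g-\operatorname{logit}p'.
\end{aligned}\tag{4}$$
Proposition 2 shows that these are functions on
$$\Delta=\{(p,p'):0<p<1,\ \alpha+\delta p\le p'\le\bar\alpha\}.$$
For a blank memory, put $F(0,p')=h(p')-h(\alpha)$ and $g=0$, where $p'\in[\alpha,\bar\alpha]$. Let $C(p)=\max_{p'}F(p,p')$.

These formulas come from (2) with $U=A$. The numbers $p$ and $p'$ are the fractions of ones before and after a write, $\omega=\Pr(A=1)$, and $b,b_1$ are the probabilities of the previous state being 1 given $A=0,1$. Both actions have the same effect in state 1, and the Blahut–Arimoto fixed-point condition in that state is the formula for $b_1$.

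Given rates $R_t\ge0$, start from $p_0=0$ and perform the following step for $t=1,\dots,T$:

> If $R_t>C(p_{t-1})$, reject. Otherwise let $p_t$ be the smallest $p'$ with $F(p_{t-1},p')=R_t$.

A tuple that is never rejected is *accepted*.

**Theorem 1** (Capacity Region). *There are absolute constants $\alpha_0>0$ and $\alpha_1<\frac12$ such that $\mathcal C_T$ equals both $\mathcal H_T$ and the set of accepted tuples in each of these cases:*

*(a) $T\le2$ and $\alpha$ is arbitrary;*

*(b) $T$ is arbitrary and $\alpha\ge\alpha_1$;*

*(c) $\alpha\le\alpha_0$ and $T\le L/4$.*

Case (c) covers every fixed $T$ once $\alpha$ is small enough.

**Proof.** By Propositions 1 and 2, accepted tuples lie in $\mathcal H_T\subseteq\mathcal C_T$.

For the converse, let $g_t,c_t,c_t',F_t$ denote the quantities above at $(p_{t-1},p_t)$. Call a trajectory *tight* if $c_t'>0$ before its last write and $c_t'=0$ at its last write.

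Suppose $R$ is rejected. Run the recursion on $\rho R$ while $\rho$ increases from 0. By Proposition 2, the trajectory varies continuously and $C>0$. Hence there is a first $\rho<1$ at which $\rho R_t=C(p_{t-1})$ for some $t$. Truncating at the first such $t$ gives a tight trajectory with $F_t=\rho R_t$ and a positive last rate.

Propositions 3 and 4 supply weights $\lambda_t>0$ such that every achievable tuple satisfies $\sum\lambda_tR_t\le\sum\lambda_tF_t$, with sums over the retained writes. Since $\rho<1$, the tuple $R$ violates this inequality. $\square$

### 4.1 Solution of One Write

A *one-cell law* is a finite joint law of $(U,Y,A,Z)$ in which $Z$ has distribution $\mathcal P(\cdot|Y,A)$ given $(U,Y,A)$.

**Proposition 2** (Optimal One-Cell Policies). *Every point of $\Delta$ comes from exactly one pair $(b,\omega)$. The function $G$ is smooth and concave, with $\nabla G=(-\ell,g)$ and $0<g<L$. It is the maximum of $H(Y|U)-H(Z|U)$ over one-cell laws with $\Pr(Y=1)=p$ and $\Pr(Z=1)=p'$.*

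The proof is in Appendix A.1. It follows that $F$ is the best rate in (1) for given marginals and that $\nabla F=(-c,c')$. As a function of $p'$, $F$ is strictly concave. It vanishes with positive slope at $p'=\alpha+\delta p$, and it is largest where $c'=0$. Along a tight trajectory, $p_t\in[\alpha,\bar\alpha)$ for $t\ge1$ and $c_t>0$ for $t\ge2$.

### 4.2 A Bellman Inequality for Arbitrary Codes

Fix a tight trajectory of length $T$. Put $\lambda_T=1$ and $\mu_T=0$, and go backward:
$$\mu_{t-1}=\lambda_tc_t,\qquad\lambda_{t-1}=\mu_{t-1}/c'_{t-1},\qquad t=T,\dots,2 .$$
Thus $\mu_t=\lambda_tc_t'$ plays the role of $v_t(0)-v_t(1)$ in (2).

To price dependence, choose *levels* $\Lambda_1\ge0$ and $\Lambda_t>g_t$ for $2\le t<T$. Set
$$k_t=\frac{\mu_t}{\Lambda_t-\operatorname{logit}p_t}\le\lambda_t\quad(t<T),\qquad k_T=0 .$$
For each write $t\ge2$ define
$$\kappa=\min\{1,k_{t-1}/\lambda_t\},\quad\kappa'=\max\{\kappa,k_t/\lambda_t\},\quad\sigma=1-\kappa,\quad\sigma'=1-\kappa'.$$
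Let $\Pi_t$ be the tangent plane of $G(p,p')+\sigma'h(p')-\sigma h(p)$ at $(p_{t-1},p_t)$, and put
$$\Phi_t(p,p')=G(p,p')+\sigma'h(p')-\sigma h(p)-\Pi_t(p,p'). \tag{5}$$

**Proposition 3** (Bellman Inequality). *If $\Phi_t\le0$ on $\Delta$ for $2\le t\le T$, then $\sum_t\lambda_tR_t\le\sum_t\lambda_tF_t$ for every $R\in\mathcal C_T$.*

**Proof.** Take any code, and let $\hat p_t$ be the expected fraction of ones in $S_t^n$. Define
$$D_t=\tfrac1nD\big(P_{S_t^n}\,\|\,\mathrm{Bernoulli}(p_t)^{\otimes n}\big)=h(p_t)-(\hat p_t-p_t)\operatorname{logit}p_t-\tfrac1nH(S_t^n).$$
The augmented values are $\mathcal V_0=0$ and $\mathcal V_t=k_tD_t-\mu_t(\hat p_t-p_t)$. We claim that
$$\lambda_t\left(\tfrac1nI(M_t;S_t^n)-F_t\right)+\mathcal V_t\le\mathcal V_{t-1}. \tag{6}$$
Since $\mathcal V_T=0$, summing (6) and applying Fano's inequality proves the proposition.

For $t=1$ we have $I(M_1;S_1^n)\le H(S_1^n)-nh(\alpha)$. The left side of (6) is therefore at most $(k_1-\lambda_1)D_1\le0$.

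For $t\ge2$ write $Y^n=S_{t-1}^n$, $Z^n=S_t^n$ and $M=M_t$. Put $V_i=(Y^{i-1},Z_{i+1}^n)$. Telescoping gives the identity of Csiszár and Körner [12],
$$H(Y^n)-H(Z^n)=\sum_i\big[H(Y_i|V_i)-H(Z_i|V_i)\big], \tag{7}$$
which also holds conditionally on $M$.

Given $V_i$, the tuple $(M,Y_i,A_i,Z_i)$ has a one-cell law. Apply Proposition 2 and $\Phi_t\le0$ to this law, using continuity if $Y_i$ is deterministic. Average over $V_i$ and sum over $i$. By (7), $\sigma\ge\sigma'$ and $H(Y^n)\ge\sum_iH(Y_i|V_i)$, we obtain
$$H(Y^n|M)-H(Z^n|M)+\sigma'H(Z^n)-\sigma H(Y^n)\le n\,\Pi_t(\hat p_{t-1},\hat p_t).$$
The message is independent of $Y^n$, so this rearranges to
$$\tfrac1nI(M;Z^n)\le F_t-c_t(\hat p_{t-1}-p_{t-1})+c_t'(\hat p_t-p_t)+\kappa D_{t-1}-\kappa'D_t .$$
Now $\lambda_t\kappa\le k_{t-1}$ and $\lambda_t\kappa'\ge k_t$ give (6). $\square$

### 4.3 Existence of Valid Prices

**Proposition 4** (Valid Levels). *In each case of Theorem 1, every tight trajectory admits levels for which all $\Phi_t\le0$.*

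**Proof Outline.** The function $\Phi_t$ need not be concave. We show instead that its Hessian is negative definite wherever its gradient vanishes. After a check along the boundary, this forces the stationary point $(p_{t-1},p_t)$ to be a global maximum. The levels are $0$ in case (a), $L$ in case (b), and close to $\log\frac1{\alpha L}+\frac12$ in case (c). Appendix A.2 gives the full proof.

### 4.4 The Two-Write Region and Its Relation to Existing Results

Because $C$ is nonincreasing, case (a) reads
$$\mathcal C_2=\bigcup_{\alpha\le p\le1/2}\{0\le R_1\le h(p)-h(\alpha),\ \ 0\le R_2\le C(p)\}.$$
The curve $C$ is traced by setting $\operatorname{logit}p'=g$ in (3) and (4). At $\alpha=0.1$, the best common rate $R_1=R_2$ is about $0.239$ nats, whereas the sum capacity bounds it only by about $0.259$.

- The sum-rate converse of [6] corresponds to equal weights and $\sigma=\sigma'=0$, where (5) reduces to the concavity of $G$. At the common-rate point above, $\lambda_1/\lambda_2\approx0.44$, so that argument does not apply.
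- Heegard [4] solves a noisy model in which a cell in state 1 never errs (see also Example 11 in [8]). There, revealing the previous state to the decoder does not increase the rate. In our model it does.
- Single writes over independent cells with binary output are studied in [8, 13]. We claim no novelty for the one-write optimum in Proposition 2.

## 5 General Memories

The prices of Section 4 need not exist in other memories.

**Theorem 2** (Binning and Discounting). *Let $\lambda_1,\dots,\lambda_T>0$. The maxima of $\sum_t\lambda_tR_t$ over $\mathcal C_T$ and $\mathcal H_T$ agree for every memory if and only if $\lambda_1\ge\dots\ge\lambda_T$. In particular, $\mathcal H_2\ne\mathcal C_2$ for some memories.*

**Proof.** Sufficiency extends the equal-weight result of [6]. Let $S_t$ be the state of a uniformly chosen cell $J$, and let $U_t=(M_t,V_J,J)$. Equation (7) gives
$$I(M_t;S_t^n)=H(S_t^n)-H(S_{t-1}^n)+n\big[H(S_{t-1}|U_t)-H(S_t|U_t)\big].$$
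In the weighted sum, $H(S_t^n)$ has coefficient $\lambda_t-\lambda_{t+1}\ge0$, where $\lambda_{T+1}=0$. Replacing it by its upper bound $nH(S_t)$ yields the weighted sum of the rates in (1). Any negative rate can be raised to zero by making $U_t$ constant and keeping the action kernel.

For necessity, suppose $\lambda_j<\lambda_{j+1}$. Take a field with $Q$ elements and include a clock in the state. Write $j$ stores a field element $Y$ without noise. Write $j+1$ replaces it by $(\xi,Y+\xi A)$. The noise $\xi$ is zero with probability $\frac12$ and is otherwise a uniform nonzero element. After every other write, the state holds only the clock.

Let $A=f(Y)$. Two distinct values of $Y$ give the same $Y+\xi A$ for at most one nonzero $\xi$. The expected number of preimages is thus at most 2, and Jensen's inequality gives
$$H(Y+\xi A\mid\xi,\ \xi\ne0)\ge H(Y)-\log2 .$$
This extends to randomized actions by conditioning on their randomness. Applying it given $U$ shows that (1) implies
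$$R_j\le H(Y),\qquad R_{j+1}\le\tfrac12[\log(2Q)-H(Y)].$$
The weighted sum over $\mathcal H_T$ is therefore at most $\max\{\lambda_j,\lambda_{j+1}/2\}\log(2Q)$.

Now use independent uniform codebooks for the two writes, and let the second decoder recover both messages. This is a multiple-access channel with output $Z=(\xi,Y+\xi A)$, for which
$$I(A;Z|Y)=\tfrac12\log Q,\qquad I(Y;Z|A)=I(Y,A;Z)=\log Q .$$
Hence $R_j=R_{j+1}=\frac12\log Q$ is achievable. Its weighted sum exceeds the preceding bound for large $Q$. $\square$

**Remark.** *The advantage of exploiting an interfering codebook over plain binning is known from cognitive interference channels [14, 15]. The example transfers that effect to rewriting.*

## 6 Conclusion

Adding a price for dependence to the empowerment recursion gives a converse that holds for arbitrary codes. It settles the two-write capacity region of the binary noisy write-once memory, and the many-write region at both ends of the noise range. Successive binning is not optimal for general memories. We have not computed $\alpha_0$ and $\alpha_1$, and we have not proved Theorem 1 for $T\ge3$ outside cases (b) and (c).

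## References

[1] F. Leibfried, S. Pascual-Díaz and J. Grau-Moya. A unified Bellman optimality principle combining reward maximization and empowerment. *NeurIPS*, 2019.

[2] R. L. Rivest and A. Shamir. How to reuse a "write-once" memory. *Information and Control*, 1982.

[3] J. K. Wolf, A. D. Wyner, J. Ziv and J. Körner. Coding for a write-once memory. *AT&T Bell Labs. Tech. J.*, 1984.

[4] C. Heegard. On the capacity of permanent memory. *IEEE Trans. Inf. Theory*, 1985.

[5] F.-W. Fu and A. J. Han Vinck. On the capacity of generalized write-once memory with state transitions described by an arbitrary directed acyclic graph. *IEEE Trans. Inf. Theory*, 1999.

[6] L. Wang and Y.-H. Kim. Sum-capacity of multiple-write noisy memory. *ISIT*, 2011.

[7] A. Jiang, Y. Li, E. En Gad, M. Langberg and J. Bruck. Joint rewriting and error correction in write-once memories. *ISIT*, 2013.

[8] E. En Gad, Y. Li, J. Kliewer, M. Langberg, A. Jiang and J. Bruck. Asymmetric error correction and flash-memory rewriting using polar codes. arXiv:1410.3542.

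[9] S. I. Gel'fand and M. S. Pinsker. Coding for channel with random parameters. *Problems of Control and Information Theory*, 1980.

[10] S. Arimoto, *IEEE Trans. Inf. Theory* 18:14–20, 1972; R. E. Blahut, *IEEE Trans. Inf. Theory* 18:460–473, 1972.

[11] F. Dupuis, W. Yu and F. M. J. Willems. Blahut–Arimoto algorithms for computing channel capacity and rate-distortion with side information. *ISIT*, 2004.

[12] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 1978.

[13] Binary-output Gelfand–Pinsker channels: extreme strategies and induced degradation. arXiv:2612.46112.

[14] I. Marić, A. Goldsmith, G. Kramer and S. Shamai. On the capacity of interference channels with one cooperating transmitter. *Eur. Trans. Telecommun.*, 2008.

[15] N. Liu, I. Marić, A. Goldsmith and S. Shamai. Capacity bounds and exact results for the cognitive Z-interference channel. *IEEE Trans. Inf. Theory*, 2013.

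## A Theoretical Analysis

### A.1 Proof of Proposition 2

**Proof.** Put $\theta=\alpha/\bar\alpha$ and $x=\bar b/b$. Equation (3) becomes
$$1+e^{-\ell}=1/b_1=(1+\theta x)^{\bar\alpha}(1+x/\theta)^{\alpha}. \tag{8}$$
So $e^{-\ell}$ is increasing and strictly concave in $x$. It vanishes with slope 1 at $x=0$ and has asymptotic slope $\theta^\delta$. Consequently $b\mapsto\ell$ is a smooth increasing bijection onto $\mathbb R$, and $\Omega=xe^\ell$ increases with $x$ from 1 to $\theta^{-\delta}$. Define
$$\varepsilon=\bar b_1,\qquad y=1-\frac1\Omega,\qquad m=\frac{b_1-b}{\bar\alpha-z}=\frac{b_1y}{\delta}.$$

*Supporting planes.* Let $J_\ell(p,p')=\gamma-\ell p+gp'$, where $\gamma=\log(1+e^\ell)-h(\alpha)-\bar\alpha g$. The gap $J_\ell-h(p)+h(p')$ is concave in $p'$.

On the upper edge $p'=\bar\alpha$, the gap equals $d(p\|b_1)$. On the lower edge $p'=\alpha+\delta p$, it equals $d(p\|b)-d(p'\|z)$: the linear terms match by the definition of $g$, and the values at $p=1$ match by the definition of $b_1$. Both expressions are nonnegative, the second by data processing.

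Thus $h(p)-h(p')\le J_\ell$ on the closure of $\Delta$, with equality at $(b_1,\bar\alpha)$ and $(b,z)$. Averaging over $U$ gives $H(Y|U)-H(Z|U)\le J_\ell(p,p')$. On the chord joining these two points, the policy with $U=A$ described after (4) attains equality. Hence $G=J_\ell=\min_{\tilde\ell}J_{\tilde\ell}$ on that chord.

*Coverage and smoothness.* Let dots denote derivatives in $\ell$. Minimality gives $\dot\gamma+\dot gp'=p$ along the chord, so $\dot g=m$. Differentiating at its two endpoints gives
$$W:=\ddot\gamma+\ddot gp'=\omega b_1\varepsilon+\bar\omega(1-\delta m)\dot b>0,$$
since $1-\delta m=\varepsilon/\bar b$. For fixed $p'$, the coordinate $p$ therefore increases strictly with $\ell$, from 0 to the end of its range. Each point of $\Delta$ lies on exactly one chord. By the implicit function theorem, $G$ is smooth up to both edges and
$$\nabla G=(-\ell,g),\qquad\nabla^2G[\xi,\xi']=-(\xi-m\xi')^2/W. \tag{9}$$

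Finally, $g$ increases from 0 to $L$ as $b$ runs through $(0,1)$. Integrating $\dot g=b_1y/\delta$ also gives
$$\delta g\le(1-\theta^\delta)\log(1/\varepsilon). \tag{10}$$
This completes the proof. $\square$

### A.2 Proof of Proposition 4

Fix $t\ge2$ and write $\Phi=\Phi_t$, $\Lambda=\Lambda_{t-1}$ and, if $t<T$, $\Lambda'=\Lambda_t$. If $\kappa=1$, then $\Phi\le0$ by the concavity of $G$. We may therefore assume $0<\sigma'\le\sigma<1$.

At a zero of $\nabla\Phi$, the quantities $\ell-\sigma\operatorname{logit}p$ and $g-\sigma'\operatorname{logit}p'$ take the same values as on the trajectory. These values are $\kappa\Lambda$ and $\sigma'c_t'+\kappa'g_t\ge0$. The second equals $\kappa'\Lambda'$ if $\kappa'>\kappa$. Every zero thus satisfies
$$\sigma c=\kappa(\Lambda-\ell),\qquad g\ge\sigma'\operatorname{logit}p',\qquad\sigma'c'=\kappa'(\Lambda'-g)\ \text{ if }\kappa'>\kappa. \tag{11}$$
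In particular $\ell\le\Lambda$, because $c\ge0$.

Put $\nu=\alpha\bar\alpha$ and $u=\delta^2\bar b/\nu$, and define $r>0$ by $\Omega=1+ru$. Then $z\bar z=\nu(1+ub)$ and $\bar b/\varepsilon=1+rub$. Differentiating the definition of $g$ gives
$$\zeta:=\frac{d\operatorname{logit}b}{d\ell}=\frac{\varepsilon z\bar z}{\nu\bar b}=\frac{1+ub}{1+rub}.$$
Since $\Omega$ decreases with $b$, we have $\zeta\ge1$ and $r\le1$. Moreover,
$$W=\omega b_1\varepsilon+\bar\omega b\varepsilon\zeta\ge p\varepsilon.$$
Let $\eta$ be the average, with weights $\omega b_1\varepsilon$ and $\bar\omega b\varepsilon\zeta$, of
$$\eta_1=\frac{m^2\nu}{b_1\varepsilon}=ryb\le\theta e^\ell,\qquad\eta_0=\frac{(1-r)^2ub}{1+ub}\le1-\frac1\zeta. \tag{12}$$
The bound on $\eta_1$ uses $y\le1-\theta=\delta/\bar\alpha$.

**Lemma 1** (From Local to Global Optimality). *We have $\Phi\le0$ if the following two conditions hold.*

*(i) Every zero of $\nabla\Phi$ in $\Delta$ satisfies*
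$$\kappa>\eta+\Big(\frac\sigma{\sigma'}-1\Big)\frac{m^2p'\bar p'}{W}. \tag{13}$$

*(ii) The inequality $\kappa p'\bar p'>\delta^2\kappa'p\bar p$ holds at every point of the lower edge where the derivative along the edge vanishes and $\partial_p\Phi>0$.*

Since $p'\bar p'\ge p\bar p$ on that edge, (ii) is automatic when $\kappa>\delta^2\kappa'$.

**Proof.** Decompose the variances of $Y$ and $Z$ according to $A$. The between-group terms cancel, leaving
$$p\bar p-m^2p'\bar p'=\omega(b_1\varepsilon-m^2\nu)+\bar\omega(b\bar b-m^2z\bar z)=(1-\eta)W.$$
For the last equality, substitute $\delta m=rub/(1+rub)$. Condition (13) is thus equivalent to $\sigma(W+m^2p'\bar p'/\sigma')<p\bar p$. By Cauchy–Schwarz,
$$\xi^2\le\Big(W+\frac{m^2p'\bar p'}{\sigma'}\Big)\Big(\frac{(\xi-m\xi')^2}{W}+\frac{\sigma'\xi'^2}{p'\bar p'}\Big).$$
Together with (9), this shows that (13) makes $\nabla^2\Phi$ negative definite.

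The function $\Phi$ is strictly concave in $p'$. Hence $\varphi(p)=\max_{p'}\Phi(p,p')$ has a unique continuous maximizer and is continuously differentiable on $(0,1)$. Consider a critical point of $\varphi$.

If $\partial_{p'}\Phi=0$ at the maximizer, then $\nabla\Phi=0$, and (i) makes the point a strict local maximum of $\varphi$. Otherwise the maximizer stays on one edge nearby. Up to affine terms, $\varphi$ is then $\kappa h(p)$ on the upper edge or $\kappa h(p)-\kappa'h(\alpha+\delta p)$ on the lower edge. In the latter case $\partial_p\Phi=-\delta\,\partial_{p'}\Phi>0$, so (ii) applies. In both cases $\varphi''<0$.

Every critical point of $\varphi$ is therefore a strict local maximum. There is at most one such point, and it is the global maximum. The point $p_{t-1}$ is critical and $\varphi(p_{t-1})=0$. $\square$

#### A.2.1 Two Writes

**Lemma 2** (Lower Bound on $r$). *If $\ell\le0$, then $r\ge\frac25$.*

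**Proof.** From $d\log\Omega/d\log x=1-1/\zeta$ we get
$$\frac{dr}{d\log x}=\frac{b\,[1-2r+ru(\bar b-r)]}{1+ub}.$$
At $r=\frac25$, the bracket is positive whenever $\bar b\ge\frac25$. It is also always at least $\frac15-\frac{2\delta^2}{125\nu}$, which is positive for $\alpha\ge\frac1{10}$. Expanding (8) shows that $r\to\frac12$ as $x\to0$. This proves the claim for $\alpha\ge\frac1{10}$.

For $\alpha<\frac1{10}$, take $x_0=2/(5\theta)$. Here $\theta^{-2}>81$, and $\alpha\log(0.3\,\theta^{-2})$ increases with $\alpha$. At $x_0$, equation (8) therefore gives
$$1/b_1\le1.4\,(0.3\,\theta^{-2})^\alpha\le1.4\cdot24.3^{0.1}<2.$$
So $\ell>0$ and $\Omega>x_0$ at this point, and
$$r>\frac{\nu(x_0-1/x_0)}{\delta^2}=\frac{0.4\bar\alpha^2-2.5\alpha^2}{\delta^2}\ge\frac25.$$
For $x\ge x_0$ we have $\bar b>\frac25$, so $r$ cannot fall below $\frac25$. This range contains all points with $\ell\le0$. $\square$

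Choose $\Lambda_1=0$. Since $k_2=0$, we have $\kappa'=\kappa$. It remains to prove $\kappa>\eta$ at each zero of $\nabla\Phi$.

At such a zero $\ell\le0$, so $b\le1/(1+\Omega)$. Lemma 2 and (12) give
$$\eta_1\le\frac{\Omega-1}{\Omega(\Omega+1)}<\frac15,\qquad\eta_0\le0.36\,\frac{\delta^2b\bar b}{z\bar z}\le0.36\,\delta^2,$$
as well as
$$\frac{\eta_1}{1-\eta_1}\le\frac{yb}{\bar b}\le ye^\ell,\qquad\frac{\eta_0}{1-\eta_0}\le(1-r)^2ub=\frac{(1-r)^2}{r}\,\bar b\,ye^\ell\le ye^\ell .$$

Suppose that $\kappa\le\eta$. By (11), $c\le ye^\ell|\ell|$. Concavity of the logit on $(0,\frac12]$ gives
$$c\ge\frac{b_1-p}{b_1\varepsilon}=\frac{y(\bar\alpha-p')}{\delta\varepsilon}.$$
Hence $2p'-1\ge\delta(1-2b_1|\ell|)>0$. Using $\operatorname{logit}p'\ge2(2p'-1)$ with (10) and (11), we find
$$2\sigma\delta^2(1-2b_1|\ell|)\le(1-\theta^\delta)\log(1/\varepsilon). \tag{14}$$

We next check that $2\sigma\delta^2\ge0.8(1-\theta^\delta)$.

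- If $\delta^2\le\frac59$, then $\sigma\ge0.8$ and $1-\theta^\delta\le2\delta^2$. The last inequality is trivial for $\delta^2\ge\frac12$. Otherwise it follows by comparing the power series of $\delta L=2\delta\operatorname{artanh}\delta$ and $-\log(1-2\delta^2)$.
- If $\delta^2>\frac59$, then $\sigma\ge0.64$ and $1-\theta^\delta\le1-\theta=2\delta/(1+\delta)\le2\delta^2/1.3$.

Since $\log(1/\varepsilon)=h(b_1)-b_1|\ell|$, inequality (14) now implies
$$0.8\le h(b_1)+0.6\,b_1|\ell|.$$
Put $w=1-2b_1$. Then $h(b_1)\le\log2-w^2/2$ and
$$b_1|\ell|=(1-w)\operatorname{artanh}w\le\frac w{1+w}\le\frac{1+9w}{16}.$$
It follows that
$$0.8\le\log2+0.0375+0.3375\,w-w^2/2<0.79,$$
a contradiction. This proves case (a).

#### A.2.2 Strong Noise

Choose $\Lambda_t=L$ for all $t$ and let $\delta\to0$. Throughout $\Delta$ we have $y\le u=O(\delta^2)$, $b_1/b\le\Omega=O(1)$ and $y/\varepsilon\le\delta^2/\nu$. Therefore
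$$\eta=O(\delta^2),\qquad\frac{m^2}W\le\frac{b_1^2y^2}{\delta^2b\varepsilon}=O(\delta^2).$$

On the trajectory, $p_{t-1}\in[\alpha,\bar\alpha]$, so $b=\frac12+O(\delta)$. Expanding (3) and (4) there gives
$$\log\Omega\sim\delta^2,\quad g_t\sim\delta,\quad L\sim2\delta,\quad\operatorname{logit}p_t=2\delta\omega+o(\delta),\quad c_t=\bar\omega\delta^2+o(\delta^2).$$
The condition $c_t'\ge0$ forces $\omega\le\frac12+o(1)$. Consequently,
$$\kappa\ge\frac{c_t}{2L}\ge\frac\delta{13},\qquad\frac{k_t}{\lambda_t}=\frac{1-2\omega}{2-2\omega}+o(1)\le\frac23.$$
Thus $\sigma/\sigma'\le3$, and the right side of (13) is $O(\delta^2)$. Also $\kappa>\delta^2\kappa'$. Both conditions of Lemma 1 hold for small $\delta$, uniformly in $T$. This proves case (b).

#### A.2.3 Weak Noise

Let $\alpha\to0$ with $T\le L/4$. All estimates below are uniform. Put $B=\log\frac1{\alpha L}$ and choose
$$\Lambda_1=B+\tfrac12,\qquad\delta\Lambda_t=\Lambda_{t-1}+\alpha^{1/6}.$$
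All levels lie in $[B+\frac12,B+\frac34]$.

*Step 1: Estimates where $\ell\le B+\frac34$.* Put $\tau=L-\operatorname{logit}z\in(0,2L)$. Equation (8) reads $b_1=(\bar\alpha b/z)e^{-\alpha\tau}$. Hence $\varepsilon\le\alpha(\bar b+\tau\bar\alpha b)/z$, and
$$\varepsilon\le\alpha(1/z+\tau),\qquad\zeta\le1+\tau b\bar z/\bar b. \tag{15}$$
If $\ell\le B+\frac34$, then $\varepsilon\ge\alpha L/3$. This gives $\tau\ge L/4$, by (15) if $z>\frac12$ and trivially otherwise. So $\bar b\ge\alpha^{3/4}/3$ and $\bar z/\bar b=1+o(1)$.

Next,
$$\frac{mz}b=\frac{\bar\alpha e^{-\alpha\tau}-z}{\delta\bar b}\in[1-O(\alpha^{1/4}L),\,1].$$
Since $p=(b-mz)+mp'$ and $p'\ge z$, the ratio $mp'/p$ lies in the same interval.

We also have $e^c-1=m(\bar p'-\alpha)/(p\varepsilon)$, and (10) gives $1/\varepsilon\ge(1-2\alpha L)e^g$. If $p'\le\frac12$, then $\bar p'-\alpha\ge\delta\bar p'$. If $p'>\frac12$, then $\alpha e^g/p'=O(1/L)$. In either case,
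$$e^c\ge1-O(1/L)+(1-\alpha^{1/5})e^{c'}. \tag{16}$$

*Step 2: The trajectory.* We show by induction that $\bar p_t\ge3^{-t}$. This holds for $t=1$ because $p_1\le\frac12$.

At a later write, $b\le p_{t-1}$ gives $x\ge3^{-T}\ge\alpha^{1/3}$. By (8), $\log(1/b_1)\ge\alpha\log(x/\theta)$, so $\varepsilon\ge(\frac23-o(1))\alpha L$. With (10), this gives $\ell,g_t<B+\frac12$. In particular, the chosen levels are admissible.

Since $c_t'\ge0$, inequality (16) gives $e^{c_t}\ge2-o(1)$. The identity
$$1-e^{-c}=\frac{y(\bar p'-\alpha)}{\delta\bar p}$$
then yields $\bar p_t\ge\bar p_{t-1}/3$, completing the induction. We also obtain $\kappa\ge c_t/(2L)\ge1/(4L)$.

*Step 3: Unequal prices.* From now until Step 6, consider any zero of $\nabla\Phi$. Step 1 applies because $\ell\le\Lambda$.

Suppose $\kappa'>\kappa$, and put $N=\delta(\Lambda'-g)\le L$. By (10),
$$N\ge\Lambda+\alpha^{1/6}-\log(1/\varepsilon)=\Lambda-\ell+\alpha^{1/6}-\log(1/b_1).$$
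If $\varepsilon\ge\alpha L^3$, then $N\ge2\log L$. If $\varepsilon<\alpha L^3$, then $N\ge\Lambda-\ell+\alpha^{1/6}/2$ and $\Lambda-\ell=O(\log L)$.

In both cases $N>0$, so $c'>0$ by (11). Inequality (16) gives $c\ge\frac12$ and $c'\le(1+O(\alpha^{1/5}))c$. Using (11) again,
$$\frac{\kappa'/\sigma'}{\kappa/\sigma}\le(1+O(\alpha^{1/5}))\frac{\Lambda-\ell}{N}.$$
If $\varepsilon<\alpha L^3$, the right side is below 1, which contradicts $\kappa'>\kappa$. Hence $\varepsilon\ge\alpha L^3$, and
$$\frac\sigma{\sigma'}-1=\kappa\Big(\frac{\kappa'/\sigma'}{\kappa/\sigma}-1\Big)\le\frac{\kappa\log(1/b_1)}{\log L}.$$
From $mp'\le p$, $m\le b_1/\delta$ and $W\ge p\varepsilon$ we get $m^2p'\bar p'/W\le b_1/(\delta\varepsilon)$. Since $b_1\log(1/b_1)\le\varepsilon$, the last term of (13) is $o(\kappa)$.

*Step 4: Zeros with $\varepsilon\ge\alpha L^3$.* Equations (12) and (15) give $\eta_1=O(L^{-3})$, $b=O(L^{-3})$ and $\eta_0=O(L^{-2})$. Thus $\eta=o(\kappa)$. Together with Step 3, this proves (13).

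*Step 5: Zeros with $\varepsilon<\alpha L^3$.* By Step 3, $\kappa'=\kappa$, so we need only $\kappa>\eta$.

First, $\kappa\ge6/L$. Otherwise (11) would give $c=o(1)$ and $c'\ge-\kappa g/\sigma\ge-7$, contradicting (16). It follows that $\eta_1\le\theta e^\Lambda\le3/L\le\kappa/2$.

If $\bar\omega<L^{-3}$, then $\zeta=O(L)$ shows that $\eta_0$ has relative weight $O(L^{-2})$ in $\eta$. Hence $\eta<\kappa$.

If $\bar\omega\ge L^{-3}$, it suffices by (12) to prove $\sigma\zeta<1$. From (11) and $\bar p\ge\bar\omega\bar b$ we have
$$\sigma=\frac{\Lambda-\ell}{\Lambda-\operatorname{logit}p},\qquad\operatorname{logit}p\le\log(1/\bar z)+O(\log L).$$

- If $z\le L^{-1/2}$, then $\sigma=O((\log L)/L)$ and $\zeta=O(\sqrt L)$, so $\sigma\zeta=o(1)$.
- If $z>L^{-1/2}$, then $\Lambda-\operatorname{logit}p\ge\tau-O(\log L)=(1-o(1))\tau$. By (15), $\varepsilon\le(1+o(1))\alpha L$ and $\zeta\le(1+o(1))\tau$. Hence $\Lambda-\ell\le\frac34+o(1)$ and $\sigma\zeta\le\frac34+o(1)$.

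This completes condition (i) of Lemma 1.

*Step 6: The lower edge.* Condition (ii) needs checking only when $\kappa'>\kappa$. At a point specified there, $\partial_p\Phi>0$ gives $\Lambda>\operatorname{logit}p$. Stationarity along the edge gives
$$\kappa(\Lambda-\operatorname{logit}p)=\delta\kappa'(\Lambda'-\operatorname{logit}p').$$
It therefore suffices to show
$$p'\bar p'(\Lambda'-\operatorname{logit}p')\ge p\bar p(\Lambda-\operatorname{logit}p).$$
If $p<\frac14$, then $p<p'<\frac13$, and $v\mapsto v\bar v(\Lambda-\operatorname{logit}v)$ is increasing on $(0,\frac13)$. If $p\ge\frac14$, then $p'\bar p'\ge p\bar p$ and $\operatorname{logit}p'\le\operatorname{logit}p+O(\alpha)$, while $\Lambda'-\Lambda\ge\alpha^{1/6}$. The inequality holds in both cases.

This proves case (c), and with it Proposition 4. $\square$
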